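# Capacity Results for Multi-Antenna Gaussian Relay Channels, With and Without a Relay-to-Source Link

Claude

*Autonomous unpublished manuscript*

*Abstract*—A full-duplex relay channel is studied in which the source and relay may confer over two out-of-band links. Two exact capacity results are proved for the real Gaussian multi-antenna model with independent noises. First, let the source have more antennas than the destination, and let the relay power be at most a fixed multiple of the source power. For almost every choice of channel matrices, partial decode-and-forward then achieves capacity at all source powers above a finite threshold. This includes the ordinary relay channel with no links. Second, a log-determinant formula gives the capacity with relay-to-source feedback, at every relay power, under an explicit condition on the weakest eigenmode from the source to the two receivers. This condition requires the source to have at least as many antennas as the two receivers together. Both capacities can lie strictly below the cut-set bound. Finally, discrete channels with strictly causal state at the relay are constructed on which state cooperation gives an exponentially larger rate than the same amount of message cooperation.

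## I. INTRODUCTION

A relay can help a source by forwarding part of the message, or by describing what it has observed. Li, Simeone and Yener [1] studied the interplay of these two roles when the relay observes the channel state strictly causally and is joined to the source by conferencing links. The source-to-relay link enables message cooperation, and the reverse link enables state cooperation. Their capacity results require either a deterministic channel or a link that carries the whole message.

The same difficulty arises for the classical relay channel [2], [3]. For its Gaussian multi-antenna version [4], Gaussian inputs are optimal within partial decode-and-forward [5], and that scheme is within a constant of capacity [6]. The cut-set bound is in general loose for Gaussian relay channels [7], [8], so exact results require a different converse. The capacity with feedback from the relay to the source is also unknown in general. Achievable rates for it are given in [9].

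Two stronger converses are the closest precedents for this work. El Gamal, Gohari and Nair [8, Remark 4] gave one for the relay channel without feedback. Zaidi and Shamai [10] gave one for encoders that share strictly causal state information. Both resemble the compress-and-forward rate, except that the description of the relay's observation may depend on the source input. As noted in [10, Remark 3], such a dependence is hard to realize, since the relay does not know that input.

In this work, we use the two directions of cooperation of [1] in sequence. The source learns the relay's observation, describes it jointly with its own codeword, and returns the description to the relay. The main finding is that, with enough source antennas and power, the optimizer of the upper bound already contains a layer that the relay can decode. This layer is large enough to return the description at no loss, so no source-to-relay link is needed. The resulting capacity with relay-to-source feedback is Proposition 5, which assumes the signal-to-noise ratio (SNR) condition (18).

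Under the rank condition (16), at high SNR and with a bounded ratio of relay to source power, we show that the optimal description is exactly trivial. This gives the capacity without feedback (Proposition 4). Finally, we return to the discrete model of [1] and compare the two kinds of cooperation (Proposition 6).

*Notation*: Logarithms are natural. $x^i$ denotes $(x_1,\dots,x_i)$ and $x_i^n$ denotes $(x_i,\dots,x_n)$. For a matrix, $|A|$ is the determinant, $\|A\|$ is the operator norm, and $\preceq$ is the semidefinite order.

## II. SYSTEM MODEL

The channel $p(y,y_R|x,x_R)$ is memoryless. It has source input $X$, relay input $X_R$, destination output $Y$ and relay observation $Y_R$.

*Definition 1:* The message $W$ is uniform over $\lceil e^{nR}\rceil$ values. At time $i$:

1. The source sends a link symbol $T_{SR,i}(W,T_{RS}^{i-1})$, and the relay sends a link symbol $T_{RS,i}(Y_R^{i-1},T_{SR}^{i-1})$.
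2. The channel inputs are $X_i(W,T_{RS}^i)$ and $X_{R,i}(Y_R^{i-1},T_{SR}^i)$.

The logarithms of the link alphabet sizes sum over $i\le n$ to at most $nC_{SR}$ and $nC_{RS}$, respectively. The destination decodes from $Y^n$. The capacity $C(C_{SR},C_{RS})$ is the supremum of rates achievable with vanishing average error probability.

We write $C_{RS}=\infty$ for *relay-to-source feedback*, where the source knows $Y_R^{i-1}$ at time $i$. Feedback can simulate any finite link. The ordinary relay capacity is $C(0,0)$.

The discrete model of [1] has $Y_R=S$, an i.i.d. state. The Gaussian model considered here is
$$Y=H_1X+H_3X_R+Z,\qquad Y_R=H_2X+Z_R, \tag{1}$$
where $X\in\mathbb R^s$, $Y\in\mathbb R^m$, $Y_R\in\mathbb R^r$, and $Z,Z_R$ are independent standard Gaussian vectors. The power constraints are
$$\frac1n\sum_i\mathbb E\|X_i\|^2\le P,\qquad \frac1n\sum_i\mathbb E\|X_{R,i}\|^2\le P_R. \tag{2}$$
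We put $k=m+r$, $H=\begin{pmatrix}H_1\\H_2\end{pmatrix}$ and $H_c=(H_1\ \ H_3)$.

## III. ACHIEVABLE SCHEME AND UPPER BOUND

This section provides the two tools used in Section IV. For an auxiliary variable satisfying the Markov chain $V-(X,X_R,Y_R)-Y$, define
$$F(V)=I(X;Y_R|X_R)+I(X;Y|V,X_R)-I(X;Y_R|V,X_R), \tag{3}$$
$$G(V)=I(X,X_R;Y)-I(V;Y_R|X,X_R,Y). \tag{4}$$
We write $F(U,V)$ and $G(U,V)$ when the auxiliary variable is a pair.

### A. Achievable Scheme: Joint Description at the Source

*Proposition 1:* Consider a discrete channel with relay-to-source feedback. Let $p(u,x,x_R)p(y,y_R|x,x_R)p(v|u,x,x_R,y_R)$ satisfy
$$\Gamma:=I(X;V,Y_R|U,X_R)-I(X;Y_R|X_R)<C_{SR}. \tag{5}$$
Then
$$C(C_{SR},\infty)\ge\min\{C_{SR}+F(U,V),\,G(U,V)\}. \tag{6}$$

*Proof:* We may assume that (6) is positive. We use backward decoding without binning toward the destination, as in [11], and the standard typicality lemmas of [3].

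There are $b+1$ blocks of length $n$. Block $j\le b$ carries messages $w'_j,w''_j$ of rates $R',R''$, and produces a description index $l_j$ of rate $R_v$. Indices outside $1\le j\le b$ are fixed. Let $\beta_j$ be a random binning of $l_j$ at rate $R_b$. Put
$$t_j=(w'_{j-1},l_{j-2}),\qquad d_j=(w'_j,\beta_{j-1}(l_{j-1})).$$
Split $d_j$ into a part sent on the source-to-relay link and a remainder $e_j$. Note that $t_{j+1}$ determines $e_j$.

Independently for each block, generate superposition codewords $x_R^n(t)$, $u^n(t,e)$ and $x^n(t,e,w'')$. Also generate $v^n(t,e,l)$ from $p(v|u,x_R)$.

*Source.* In block $j$ it sends $x^n(t_j,e_j,w''_j)$. Having seen $y_R^n$, it chooses $l_j$ so that $v^n(t_j,e_j,l_j)$ is typical with $(x_R^n,u^n,x^n,y_R^n)$. This succeeds if
$$R_v>I(V;X,Y_R|U,X_R). \tag{7}$$

*Relay.* In block $j$ it sends $x_R^n(t_j)$. It then decodes $e_j$, and so obtains $d_j$. It finds $l_{j-1}$ in the indicated bin using its observation of block $j-1$, and thus knows $t_{j+1}$. These steps succeed if
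$$R'+R_b<C_{SR}+I(U;Y_R|X_R),\qquad R_v-R_b<I(V;Y_R|U,X_R). \tag{8}$$

*Destination.* After block $b+1$, source and relay jointly send $(t_{b+1},t_{b+2})$ with a point-to-point code. Since $I(X,X_R;Y)>0$, this takes $O(n)$ channel uses, independently of $b$.

For $j=b,\dots,1$, the destination knows $e_j$ and $l_j$ from $(t_{j+1},t_{j+2})$. It looks for the unique $(t,w'')$ whose four codewords are typical with its output in block $j$. The true pair passes this test by the conditional typicality lemma. A pair with the correct $t$ and a wrong $w''$ is excluded if
$$R''<I(X;Y,V|U,X_R)\quad\text{or}\quad R''=0. \tag{9}$$
For a wrong $t$, the codewords have law $p(u,x,x_R)p(v|u,x_R)$ and are independent of the output. They are excluded if
$$R'+R''+R_v<I(U,X,X_R,V;Y)+I(V;X|U,X_R). \tag{10}$$

Conditions (7) and (8) permit any $0\le R'<C_{SR}-\Gamma$. The chain rule gives $I(X;Y,V|U,X_R)-\Gamma=F(U,V)$. Conditions (7) and (10) permit $R'+R''<G(U,V)$. Letting $n$ and then $b$ grow proves (6). ∎

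*Remark 1:* Deleting $V$ leaves partial decode-and-forward [2], [3], which needs neither feedback nor (5).

We shall apply Proposition 1 with three independent Gaussian input layers. The variable $V$ will be a linear function of these layers and $Y_R$, plus independent nondegenerate Gaussian noise. The usual quantization argument [3, Secs. 3.4, 3.8] covers this case. Replace the layers by their conditional means on fine finite partitions, which respects (2), and then quantize $Y$, $Y_R$ and $V$. The terms in (7)–(10) converge because these three variables contain nondegenerate Gaussian noise. □

### B. An Upper Bound

The next result extends the bound of [8, Remark 4] to feedback and conferencing. The auxiliary variable follows [8]; see also [10].

*Proposition 2:* Let $R<C(C_{SR},\infty)$, for a discrete channel or for (1). Then there are inputs, satisfying the power constraints if present, and a variable $V$ with $V-(X,X_R,Y_R)-Y$ such that
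$$R\le\min\{C_{SR}+F(V),\,G(V)\}. \tag{11}$$

*Proof:* Write $T_i=T_{SR,i}$ and $V_i=(Y_R^{i-1},T^i,Y_{i+1}^n)$. Then $V_i$ determines $X_{R,i}$, and $(W,Y_R^{i-1})$ determines $(T^i,X_i,X_{R,i})$. Given $(W,Y_R^n)$, the outputs $Y_i$ are independent with laws $p(y_i|x_i,x_{R,i},y_{R,i})$. Hence
$$(W,V_i)-(X_i,X_{R,i},Y_{R,i})-Y_i. \tag{12}$$

Let $\alpha_i=I(W;Y_R^i,T^i,Y_{i+1}^n)$. Then
$$\begin{aligned}\alpha_{i-1}-\alpha_i&\le I(W;Y_i|V_i)-I(W;Y_{R,i}|V_i)\\&\le I(X_i;Y_i|V_i)-I(X_i;Y_{R,i}|V_i),\end{aligned}$$
since (12) implies $I(W;Y_i|X_i,V_i)\le I(W;Y_{R,i}|X_i,V_i)$. Moreover, $\alpha_0=I(W;Y^n)$ and
$$\alpha_n\le nC_{SR}+\sum_iI(X_i;Y_{R,i}|X_{R,i}).$$
Therefore $I(W;Y^n)\le nC_{SR}+\sum_iF(V_i)$.

Next, $I(W;Y^n)=I(W,Y_R^n;Y^n)-I(Y_R^n;Y^n|W)$. The first term is at most $\sum_iI(X_i,X_{R,i},Y_{R,i};Y_i)$. By memorylessness, the second is at least
$$\begin{aligned}\sum_iI(Y_{R,i};Y_i^n|W,Y_R^{i-1})&=\sum_iI(Y_{R,i};W,Y_R^{i-1},Y_i^n|X_i,X_{R,i})\\&\ge\sum_iI(Y_{R,i};V_i,Y_i|X_i,X_{R,i}).\end{aligned}$$
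Subtracting gives $I(W;Y^n)\le\sum_iG(V_i)$.

Finally, choose a uniform time index and include it in $V$. Removing it from the conditioning can only increase the first terms of (3) and (4). Fano's inequality completes the proof. ∎

## IV. GAUSSIAN MODEL AND CAPACITY RESULTS

### A. Capacity Results

Write the source input as $X=X_0+X'$. The coherent part $(X_0,X_R)$ has covariance $K_c$, and the remainder $X'$ has covariance $K$. Let $\mathcal K$ be the compact convex set of positive semidefinite pairs $(K,K_c)$ with
$$\operatorname{tr}K+\operatorname{tr}K_{c,11}\le P,\qquad \operatorname{tr}K_{c,22}\le P_R.$$
For an $r\times r$ matrix $0\prec D\preceq I$ and an $m\times r$ matrix $\kappa$, put
$$\Lambda=HKH^T,\qquad \Sigma_\kappa=\begin{pmatrix}I&\kappa\\\kappa^T&I\end{pmatrix},\qquad \Delta=I-\kappa D^{-1}\kappa^T.$$
Define
$$g(K,K_c)=\tfrac12\log|I+H_1KH_1^T+H_cK_cH_c^T|, \tag{13}$$
$$f(K,D)=\inf_{\kappa:\,\Delta\succ0}\ \frac12\log\frac{|\Sigma_\kappa+\Lambda|}{|\Delta|}, \tag{14}$$
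$$\bar C=\max_{(K,K_c)\in\mathcal K,\ 0\prec D\preceq I}\min\left\{g(K,K_c)+\tfrac12\log|D|,\ C_{SR}+f(K,D)\right\}. \tag{15}$$
The substitution $\kappa=\theta D^{1/2}$, $\|\theta\|<1$, shows that $f$ is upper semicontinuous. The first entry of (15) tends to $-\infty$ as $|D|\to0$, so the maximum exists.

*Proposition 3:* Every channel (1) satisfies $C(C_{SR},\infty)\le\bar C$.

*Proposition 4:* Suppose that
$$\operatorname{rank}(H_1^TH_1-H_2^TH_2)=\operatorname{rank}H>\operatorname{rank}H_c. \tag{16}$$
For every $\rho>0$ there is a finite $P_0$, depending only on $\rho$ and the channel matrices, with the following property. If $P\ge P_0$ and $P_R\le\rho P$, then for all $C_{SR}\ge0$ and $0\le C_{RS}\le\infty$ the capacity is
$$\max_{\substack{(K,K_c)\in\mathcal K\\0\preceq K''\preceq K}}\min\left\{g(K,K_c),\ C_{SR}+\frac12\log\frac{|I+H_2KH_2^T|\,|I+H_1K''H_1^T|}{|I+H_2K''H_2^T|}\right\}. \tag{17}$$
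It is achieved by partial decode-and-forward.

*Remark 2:* If $s>m$, condition (16) holds for Lebesgue-almost every $(H_1,H_2)$ and every $H_3$. Indeed, almost every $H$ has rank $\min(s,k)>m\ge\operatorname{rank}H_c$. Let $J=\operatorname{diag}(I_m,-I_r)$, so that $H_1^TH_1-H_2^TH_2=H^TJH$. If $H$ has full row rank, this matrix has rank $k$. If $s<k$, its determinant is a nonzero polynomial in $H$. No ordering of the link strengths is required. □

*Proposition 5:* Suppose that
$$P\,\lambda_{\min}(HH^T)\ge3(m+r). \tag{18}$$
Then $C(C_{SR},\infty)=\bar C$ for every $H_3$, every $P_R\ge0$ and every $C_{SR}\ge0$.

### B. Evaluation of the Upper Bound

We use Talagrand's inequality [12]: under the monotone coupling of a law $\mu$ on $\mathbb R$ with $\mathcal N(0,1)$, the mean square difference is at most $2D_{\rm KL}(\mu\|\mathcal N(0,1))$. Noisy transport couplings were applied to relay converses in [13]. The minimization over a noise correlation follows the treatment of the multi-antenna wiretap channel in [14], [15].

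*Proof of Proposition 3:* Take the variables of Proposition 2. Let $X_0$ be the linear least-squares projection of $X$ on $X_R$. Let $K$ and $K_c$ be the second-moment matrices of $X'=X-X_0$ and $(X_0,X_R)$.

Put $\Omega=(X,X_R,V)$ and $a=I(\Omega;Z_R)$. The Markov chain makes $Z$ independent of $(\Omega,Z_R)$. Thus $G(V)\le g(K,K_c)-a$, and in particular $a<\infty$.

For each coordinate $j$, let $N_j$ be the standard Gaussian variable coupled monotonically to $Z_{R,j}$, conditionally on $(\Omega,Z_R^{j-1})$. Then $N$ is a standard Gaussian vector. It is independent of $\Omega$ and is a function of $(\Omega,Z_R)$. The matrix $M=\mathbb E[Z_RN^T]$ is lower triangular.

Let $a_j=I(Z_{R,j};\Omega,Z_R^{j-1})$, so that $\sum_ja_j=a$. Apply Talagrand's inequality to the conditional law of $\lambda Z_{R,j}$, for $\lambda>0$, and average:
$$\lambda^2+1-2\lambda M_{jj}\le\lambda^2-1-2\log\lambda+2a_j.$$
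Taking $\lambda=e^{a_j}$ gives $M_{jj}\ge e^{-a_j}$. Hence $D=MM^T$ satisfies $\frac12\log|D|\ge-a$. Also $D\preceq I$, since $I-D$ is the covariance of $Z_R-MN$. This bounds $G(V)$ by the first entry of (15).

For any $\kappa$ with $\Delta\succ0$, let $N'$ be an independent standard Gaussian vector, and set
$$Z'=\kappa M^{-T}N+\Delta^{1/2}N',\qquad Y'=H_1X+H_3X_R+Z'.$$
Then $Z'$ is standard Gaussian, is independent of $\Omega$, and has $\mathbb E[Z'Z_R^T]=\kappa$. So $Y'$ may replace $Y$ in (3), which gives
$$\begin{aligned}F(V)&\le I(X;Y_R|X_R)+I(X;Y'|Y_R,V,X_R)\\&\le h(Y',Y_R|X_R)-h(Z_R)-h(\Delta^{1/2}N')\\&\le\tfrac12\log|\Sigma_\kappa+\Lambda|-\tfrac12\log|\Delta|.\end{aligned}$$
The last step is the Gaussian maximum-entropy bound, since $Z'$ and $Z_R$ are each uncorrelated with $X'$. Thus $F(V)\le f(K,D)$. ∎

### C. Choice of the Auxiliary Variables

Let $\kappa$ attain (14), and put $\Pi=(\Sigma_\kappa+\Lambda)^{-1}$. The matrix $\Sigma_{\kappa,D}=\begin{pmatrix}I&\kappa\\\kappa^T&D\end{pmatrix}$ has determinant $|D||\Delta|$. Stationarity in $\kappa$ therefore says that $\Pi$ and $\Sigma_{\kappa,D}^{-1}$ have the same off-diagonal blocks:
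$$\Pi_{12}=-\Delta^{-1}\kappa D^{-1}=-\kappa(D-\kappa^T\kappa)^{-1}. \tag{19}$$

Take $X'$ and $(X_0,X_R)$ independent and Gaussian. We regard $(X_0,X_R)$ as the relay input, with the channel ignoring $X_0$. Define
$$B=(\Lambda_{12}+\kappa)(I+\Lambda_{22})^{-1},\qquad \xi=(H_1-BH_2)X',$$
and let $K_\xi$ be the covariance of $\xi$. With an independent standard Gaussian vector $Q$, set
$$\begin{gathered}U=X'-\mathbb E[X'|\xi],\qquad V_0=(I-D)^{1/2}Z_R+D^{1/2}Q,\\ V=V_0+(I-D)^{1/2}B^TK_\xi^{-1}\xi.\end{gathered} \tag{20}$$
If $\Lambda\succ0$, then $K_\xi\succ0$. If $D=I$, all terms containing $K_\xi^{-1}$ are omitted, and $V=Q$ can be discarded.

*Lemma 1:* Suppose that (14) is attained, and that $\Lambda\succ0$ or $D=I$. Then (20) gives
$$F(U,V)=f(K,D),\qquad G(U,V)=g(K,K_c)+\tfrac12\log|D|.$$

*Proof:* The second identity follows from $I(V_0;Z_R)=-\frac12\log|D|$.

For the first, condition on $(X_0,X_R)$ and subtract its contribution from both outputs. The vector $\tilde Z=Z_R-(I-D)^{1/2}V_0$ has covariance $D$ and is independent of $V_0$. With $N'$ as above, put
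$$Z'=\kappa D^{-1}\tilde Z+\Delta^{1/2}N',\qquad Y'=H_1X'+Z'.$$
Then $Z'$ is standard Gaussian and independent of $(X',V)$, so $Y'$ may replace $Y$ in (3).

The pair $(Y',Y_R)$ has covariance $\Sigma_\kappa+\Lambda$, and $\mathbb E[Y'|Y_R]=BY_R$. Let $E$ be the covariance of the residual
$$Y'-BY_R=\xi+Z'-BZ_R.$$
By (20), this residual is uncorrelated with $U$ and $V$, as well as with $Y_R$. Hence
$$I(X';Y'|Y_R,U,V)=\tfrac12\log|E|-\tfrac12\log|\Delta|. \tag{21}$$

Since $\Pi_{12}=-E^{-1}B$, condition (19) reads $B(D-\kappa^T\kappa)=E\kappa$. The definitions of $B$ and $E$ also give
$$\operatorname{Cov}(H_2X',\xi)=(B-\kappa)^T,\qquad \operatorname{Cov}(H_1X',\xi)=E-I+\kappa B^T. \tag{22}$$
Now
$$\mathbb E[Y_R|X',V,Y']=\kappa^TY'+(I-D)^{1/2}V+\left[(H_2-\kappa^TH_1)X'-(I-D)B^TK_\xi^{-1}\xi\right].$$
The bracket is linear in $X'$. By (22), its covariance with $\xi$ is $(D-\kappa^T\kappa)B^T-\kappa^TE=0$, so it is a function of $U$. All variables are jointly Gaussian, and therefore $I(X';Y_R|Y',U,V)=0$. It follows that
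$$F(U,V)=I(X';Y_R)+I(X';Y'|Y_R,U,V).$$
Use (21) and $|\Sigma_\kappa+\Lambda|=|I+\Lambda_{22}|\,|E|$ to conclude. ∎

We shall also use the following mixture, which stays in $\mathcal K$:
$$(K^\epsilon,K_c^\epsilon)=(1-\epsilon)(K,K_c)+\epsilon(PI/s,0). \tag{23}$$
By monotonicity of the determinant, it lowers $g$ by at most $-\frac m2\log(1-\epsilon)$ and $f$ by at most $-\frac k2\log(1-\epsilon)$.

### D. Capacity Without Feedback

The next lemma shows that the benefit of a description costing $a$ nats is matched, up to $O(a)$ nats, by $O(a)$ additional power. The constants do not depend on $K$.

*Lemma 2:* Suppose that $J_1=H^TJH$ is nonsingular. Then $f(K,I)$ is attained whenever $K\succ0$. Moreover, there is $L>0$, depending only on $H$, such that for all $K\succeq0$ and $0\prec D\preceq I$,
$$f(K,D)\le f(K+LaI,I)+La,\qquad a=-\tfrac12\log|D|. \tag{24}$$

*Proof:* The map $\kappa\mapsto\Theta=2\Sigma_\kappa^{-1}-I$ is a bijection from $\{\|\kappa\|<1\}$ onto
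$$\mathcal T=\{\Theta\succ0:\Theta J\Theta=J\}.$$
Indeed, $\Sigma_\kappa-I=(I-\Theta)(I+\Theta)^{-1}$, and this matrix has zero diagonal blocks exactly when $J\Theta J=\Theta^{-1}$. For $D=I$, the objective in (14) is
$$\tfrac12\log\left|I+\tfrac12K^{1/2}(H^TH+H^T\Theta H)K^{1/2}\right|,$$
which is nondecreasing in $A=H^T\Theta H$.

We first restrict $\Theta$. Let the columns of $H'$ be a basis of $\{y:H^TJy=0\}$, possibly empty. Since $J_1$ is nonsingular, $\bar H=(H\ \ H')$ is invertible, and $\bar H^TJ\bar H=\operatorname{diag}(J_1,J_2)$ with $J_2$ nonsingular.

For $\Theta\in\mathcal T$, the matrix $\Theta^{-1/2}J\Theta^{-1/2}$ squares to $I$. Thus $\Theta\succeq\pm J$ and $A\succeq\pm J_1$. Consequently,
$$A_1=A^{1/2}\left[(A^{-1/2}J_1A^{-1/2})^2\right]^{1/2}A^{1/2}$$
satisfies $0\prec A_1\preceq A$ and $A_1J_1^{-1}A_1=J_1$. Replace $\Theta$ by
$$\bar H^{-T}\operatorname{diag}\big(A_1,(J_2^2)^{1/2}\big)\bar H^{-1}.$$
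This matrix belongs to $\mathcal T$ and replaces $A$ by $A_1$, so the objective does not increase. We may therefore restrict the infimum to those $\Theta\in\mathcal T$ with
$$\operatorname{tr}\Theta\le L_0(1+\operatorname{tr}H^T\Theta H), \tag{25}$$
where $L_0$ depends only on $H$. This set is closed. For $K\succ0$, the objective has bounded sublevel sets on it, so a minimizer satisfying (25) exists.

At this minimizer, $\Xi=\Sigma_\kappa^{-1}-\Pi$ is block diagonal by (19), and $0\preceq\Xi\preceq\Sigma_\kappa^{-1}$. Thus $\Xi^{1/2}\Sigma_\kappa\Xi^{1/2}\preceq I$, and taking diagonal blocks gives $\Xi\preceq I$. Hence $2\Pi-I\preceq\Theta\preceq2\Pi+I$. With (25), this yields a constant $L=L(H)$ such that
$$\operatorname{tr}\Pi\le L(1+\operatorname{tr}H^T\Pi H). \tag{26}$$

For $a=0$, (24) is trivial. For $a>0$, let $\kappa$ and $\Pi$ belong to such a minimizer for $f(K+LaI,I)$. Use $\kappa D^{1/2}$ as a candidate in $f(K,D)$, which leaves the denominator of (14) unchanged. Since $\|I-D^{1/2}\|\le1-e^{-a}\le a$, we have $\Sigma_{\kappa D^{1/2}}\preceq\Sigma_\kappa+aI$. Concavity of the log-determinant and (26) give
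$$\begin{aligned}\log|\Sigma_{\kappa D^{1/2}}+HKH^T|&\le\log|\Pi^{-1}|+a\operatorname{tr}\Pi-La\operatorname{tr}H^T\Pi H\\&\le\log|\Pi^{-1}|+La.\end{aligned}$$
This implies (24). ∎

*Proof of Proposition 4:* Expression (17) is the partial decode-and-forward rate for Gaussian layers, with $K''$ the covariance of the layer that the relay does not decode. It is achievable with $C_{RS}=0$. By Proposition 3, it remains to show that (17) is at least $\bar C$.

Neither receiver hears inputs in $\ker H$, so we may assume $s=\operatorname{rank}H$. Then Lemma 2 applies by (16). By Lemmas 1 and 2, (17) is at least $\min\{g(K,K_c),C_{SR}+f(K,I)\}$ for every feasible pair with $K\succ0$.

Since $\Sigma_\kappa\preceq2I$,
$$f(pI,I)\ge\tfrac12\log|I+pH^TH/2|\ge\tfrac s2\log p-O(1).$$
On the other hand, $\max_{\mathcal K}g\le\frac12(\operatorname{rank}H_c)\log P+O(1)$ when $P_R\le\rho P$. By (16), we can choose $P_0$ so that, for all $P\ge P_0$,
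$$p:=P/s-Lm/2>0,\qquad f(pI,I)-Lm/2\ge\max_{\mathcal K}g. \tag{27}$$

Let $(K,K_c,D)$ attain (15). If $D=I$, apply (23) and let $\epsilon\to0$. Otherwise put $a=-\frac12\log|D|>0$ and $\epsilon=1-e^{-2a/m}$. Then $K^\epsilon\succ0$ and
$$g(K^\epsilon,K_c^\epsilon)\ge g(K,K_c)-a\ge\bar C.$$
Also $(1-\epsilon)a\le\epsilon m/2$, so $K^\epsilon\succeq(1-\epsilon)(K+LaI)+\epsilon pI$. The function $f(\cdot,I)$ is nondecreasing and concave, being an infimum of such functions. By (24) and (27),
$$\begin{aligned}f(K^\epsilon,I)&\ge(1-\epsilon)f(K,D)+\epsilon\,[f(pI,I)-Lm/2]\\&\ge(1-\epsilon)(\bar C-C_{SR})+\epsilon\bar C.\end{aligned}$$
Thus $C_{SR}+f(K^\epsilon,I)\ge\bar C$ as well. ∎

### E. Capacity With Relay-to-Source Feedback

*Proof of Proposition 5:* The converse is Proposition 3. For achievability, fix $0<\epsilon\le1/(12k)$, and restrict (15) to the convex set $\mathcal K^\epsilon$ of pairs (23). The restricted maximum tends to $\bar C$ as $\epsilon\to0$, so it suffices to achieve it.

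On $\mathcal K^\epsilon$ we have $\Lambda\succ0$. The objective in (14) then tends to infinity at the boundary of its convex domain. Its second derivative along a nonzero perturbation $A$ of $\Sigma_\kappa$ is
$$\tfrac12\operatorname{tr}\left[(\Sigma_{\kappa,D}^{-1}-\Pi)A(\Sigma_{\kappa,D}^{-1}+\Pi)A\right]>0.$$
Hence the minimizer is unique. By the implicit function theorem, $f$ is smooth and may be differentiated with $\kappa$ held fixed.

Let $(K,K_c,D)$ attain the restricted maximum. If $D=I$, Lemma 1 and Remark 1 show that it is achievable. Suppose that $D\ne I$. By Lemma 1 and Proposition 1, we need only prove that $\Gamma<0$.

*Step 1: Optimality forces $\Lambda$ to be large.* Let $v$ be a unit eigenvector of $\Pi$ with eigenvalue $\|\Pi\|$. By (18), there is $(K_0,0)\in\mathcal K^\epsilon$ with
$$HK_0H^T\succeq3k(1-\epsilon)vv^T.$$
Let $w$ be a unit eigenvector of $D$ with eigenvalue $\delta<1$. For small $t>0$, consider the feasible point
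$$(1-t)(K,K_c)+t(K_0,0),\qquad D+t\left(k-\tfrac12\right)\delta\,ww^T.$$
The first entry of (15) has derivative at least $\frac12(k-\frac12-m)>0$ at $t=0$. Optimality therefore forces $\dot f\le0$. With $\theta=\kappa D^{-1/2}$,
$$2\dot f=\operatorname{tr}\Pi(HK_0H^T-\Lambda)-\left(k-\tfrac12\right)w^T\theta^T\Delta^{-1}\theta w.$$

By (19), $\Delta^{-1}\theta=-\Pi_{12}D^{1/2}$. The block $\Pi_{12}$ is also a block of $\Pi-\frac12\|\Pi\|I$, whose norm is at most $\frac12\|\Pi\|$. Therefore
$$\|\kappa\|\le\|\theta\|\le\|\Delta^{-1}\theta\|\le\tfrac12\|\Pi\|.$$
Using $\|\theta\|<1$ and $\operatorname{tr}\Pi\Lambda\le k$, we obtain
$$0\ge\left[3k(1-\epsilon)-\tfrac12\left(k-\tfrac12\right)\right]\|\Pi\|-k\ge\tfrac52k\|\Pi\|-k.$$
Thus $\|\Pi\|\le2/5$ and $\|\theta\|\le1/5$. It follows that
$$\Lambda=\Pi^{-1}-\Sigma_\kappa\succeq\mu I,\qquad\mu=\tfrac52-\tfrac65=\tfrac{13}{10}. \tag{28}$$

*Step 2: The decodable layer carries the description.* Given $(U,X_0,X_R)$, equations (20) and (22) show that $(Y_R,V)$ is equivalent to the pair
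$$(B-\kappa)^TK_\xi^{-1}\xi+Z_R,\qquad (I-D)^{1/2}\kappa^TK_\xi^{-1}\xi+D^{1/2}Q.$$
Put $\tilde B=(I\ \ {-B})$ and $\Psi=\begin{pmatrix}\theta\theta^T&\kappa\\\kappa^T&I\end{pmatrix}\succeq0$. Then
$$(B-\kappa)(B-\kappa)^T+\kappa(D^{-1}-I)\kappa^T=\tilde B\Psi\tilde B^T,$$
so
$$I(X;V,Y_R|U,X_0,X_R)=\tfrac12\log\left|I+\Psi^{1/2}\tilde B^TK_\xi^{-1}\tilde B\Psi^{1/2}\right|.$$
Since $K_\xi=\tilde B\Lambda\tilde B^T$, we have $\tilde B^TK_\xi^{-1}\tilde B\preceq\Lambda^{-1}\preceq I/\mu$.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Also $\operatorname{rank}\theta\le r$. Hence
$$\begin{aligned}I(X;V,Y_R|U,X_0,X_R)&\le\frac r2\log\left[\Big(1+\frac1\mu\Big)\Big(1+\frac1{25\mu}\Big)\right]\\&<\frac r2\log(1+\mu)\le I(X;Y_R|X_0,X_R),\end{aligned}$$
where the last step uses (28). Thus $\Gamma<0\le C_{SR}$. ∎

### F. Special Cases and Discussions

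*Corollary 1:* Let $m=r=1$ and assume (18). For $K\succeq0$ with $\operatorname{tr}K\le P$, write $HKH^T=\begin{pmatrix}s_1&\sigma\\\sigma&s_2\end{pmatrix}$ and
$$A=1+s_1+\left(\|H_1\|\sqrt{P-\operatorname{tr}K}+\|H_3\|\sqrt{P_R}\right)^2.$$
Then
$$C(0,\infty)=\max_K\frac12\log\min\left\{A,\ \min_{-1\le\kappa\le1}\left[(1+s_1)(1+s_2)-(\sigma+\kappa)^2+A\kappa^2\right]\right\}.$$

*Proof:* Maximizing over $K_c$ gives $g=\frac12\log A$. Both entries of (15) are at least $\frac12\log x$ exactly when $x\le AD$ and
$$x(1-\kappa^2/D)\le(1+s_1)(1+s_2)-(\sigma+\kappa)^2\qquad(-1\le\kappa\le1).$$
This inequality is automatic when $\kappa^2\ge D$. The best choice is $D=x/A$, which is allowed if $x\le A$. ∎

*Remark 3:* The cut-set bound is $\max_{\mathcal K}\min\{g,\ C_{SR}+\frac12\log|I+\Lambda|\}$. By (19), $f(K,D)<\frac12\log|I+\Lambda|$ unless $\Lambda_{12}=0$.

To see that capacity can be strictly smaller, take $s=2$, $m=r=1$, $C_{SR}=0$, $P_R=P$ and $H_3\ne0$. Let the rows $H_1,H_2$ be neither parallel nor orthogonal. Propositions 4 and 5 both apply for large $P$.

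The choice $K=P^{2/3}I$ brings the cut-set value within $o(1)$ of $\max g$. So every cut-set maximizer has $\operatorname{tr}K=o(P)$, and its broadcast cut then forces $\Lambda\succ0$. That cut is tight, since otherwise concavity would give $g=\max g$ and hence $K=0$.

Moreover $\sigma\ne0$. Otherwise, a small change in $\sigma$ would reduce the power $\operatorname{tr}[(HH^T)^{-1}\Lambda]$ to first order, while changing the cuts only to second order. Spending that power on $s_1$ would raise both cuts. Thus $\bar C$ is strictly below the cut-set bound. □

## V. STATE COOPERATION VERSUS MESSAGE COOPERATION

We now return to the discrete model of [1], where $Y_R=S$. The rate of [1, Proposition 1] never decreases when link capacity is moved from $C_{RS}$ to $C_{SR}$. The capacity behaves very differently.

Large gains from slow links are known when an extra facilitator node is present [16], [17]. Here there are only three nodes. The construction uses polynomial fingerprinting and pointer chasing from communication complexity [18].

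*Proposition 6:* For arbitrarily large $\ell$, there are two discrete state-dependent relay channels with the following properties, for all $c\ge0$.

$i$) On the first, $C(0,\infty)\le\log\ell+2$ and $C(c,0)\le c+\log\ell+2$, but $C(5\log\ell,5\log\ell)\ge\ell$.

$ii$) On the second, $C(c,0)\le c+6\log\ell+2$, but $C(0,5\log\ell)\ge\ell$.

*Proof:* Let $\mathbb F$ be a field of large size $q$. Let $\mathcal A$ be the set of polynomials over $\mathbb F$ of degree less than $d=\lfloor q^{1/5}\rfloor$. Put $\ell=d\log q$, so that $\mathcal A$ has $e^\ell$ elements and $\log q\le5\log\ell$.

The state is $S=(A,(N_\alpha)_{\alpha\in\mathbb F})$, where $A\in\mathbb F$ and the $N_\alpha\in\mathcal A$ are independent and uniform. In the first channel, $X,X_R\in\mathcal A$ and
$$Y=(O,X_R),\qquad O=X+N_{X(A)}.$$
In the second channel, the relay input is a table in $\mathcal A^{\mathbb F}$, and the source has an extra input $X^*\in\mathbb F$. The destination receives $O$ and the table entry selected by $X^*$.

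For achievability, the relay tells the source $A_i$ after time $i$. In the first channel, the source returns $X_i(A_i)$, and the relay transmits the corresponding $N_{i,\alpha}$. In the second, the relay transmits the table $N_i$, and the source selects that entry. Either way, the destination recovers $X_i$.

For the converses, let $W$ have any distribution and be independent of $S^n$. Let $X_i$ be a function of $(W,S^{i-1})$, and let $M\in\mathcal A^n$ be a function of $S^n$. We claim that, for large $q$,
$$I(W;O^n,M)\le n(\log\ell+2). \tag{29}$$

Given $\mathcal F_i=(S^{i-1},A_i)$, order the values $\alpha_j$ of $X_i(A_i)$ by decreasing conditional probability $p_j$. Then $p_j\le1/j$. Let $x_j$ be a most likely value of $X_i$ in class $j$, and let $J_i$ be the class of $X_i$.

The variables $\tilde N_{i,j}=N_{i,\alpha_j}+x_j$ are independent and uniform given $\mathcal F_i$. They therefore give a causal, invertible relabeling of the state sequence with the same law. Let $\tau=\lceil\ell\rceil$ and $\Omega=(\tilde N_{i,j})_{i\le n,\,j\le\tau}$. Since $(M,\Omega)$ is independent of $W$,
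$$I(W;O^n,M)\le\sum_i\big[H(O_i|\Omega)-H(O_i|M,\Omega,W,\mathcal F_i)\big]. \tag{30}$$

Put $u_j=\Pr[J_i=j,\ X_i\ne x_j\,|\,\mathcal F_i]$. Two conditionally independent copies of $X_i$ differ but share a class with probability at least $\sum_jp_ju_j\ge\sum_ju_j^2$. The point $A_i$ is independent of $(W,S^{i-1})$, and distinct polynomials agree at fewer than $d$ points. Hence $\mathbb E\sum_ju_j^2\le d/q$, and so $\mathbb E\sum_{j\le\tau}u_j\le\sqrt{\tau d/q}$.

When $J_i\le\tau$ and $X_i=x_{J_i}$, the output $O_i$ is one of $\tau$ known entries of $\Omega$. Therefore
$$H(O_i|\Omega)\le\log(\tau+1)+\ell\Pr[J_i>\tau]+\ell\sqrt{\tau d/q}.$$
Given $(W,\mathcal F_i)$, the output $O_i$ is a known shift of $\tilde N_{i,J_i}$. The independence of $W$ and $S^n$ then gives
$$\begin{aligned}H(O_i|M,\Omega,W,\mathcal F_i)&\ge\ell\Pr[J_i>\tau]-\frac1\tau\sum_{j>\tau}\big[\ell-H(\tilde N_{i,j}|M,\Omega,\mathcal F_i)\big]\\&\ge\ell\Pr[J_i>\tau]-\frac1\tau I(S_i;M|\Omega,S^{i-1}).\end{aligned}$$
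The last mutual informations sum to at most $H(M)\le n\ell$. Thus (30) is at most $n[\log(\tau+1)+1+\ell\sqrt{\tau d/q}]$. The final term in the bracket vanishes as $q\to\infty$, which proves (29).

Taking $M=X_R^n$ bounds $C(0,\infty)$ in $i$). When $C_{RS}=0$, condition first on $T_{SR}^n$, and in $ii$) also on $X^{*n}$. These are functions of $W$, with entropies at most $nc$ and $n\log q$. Given them, the second output sequence is a function of $S^n$. Now (29) and Fano's inequality give the remaining bounds. ∎

*Remark 4:* On the first channel, with both links equal to $5\log\ell$, the rate of [1, Proposition 1] is at most $C(10\log\ell,0)\le11\log\ell+2$. The capacity is at least $\ell$. That rate can therefore be exponentially smaller than capacity. □

## VI. CONCLUDING REMARKS

We have determined the high-SNR capacity of Gaussian relay channels that satisfy (16), for a bounded ratio of relay to source power. Under (18), we have determined the capacity with relay-to-source feedback at every relay power. In the discrete state-dependent model, the two conferencing links together can be worth far more than either alone.

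The Gaussian results assume independent noises and do not cover a single-antenna source. The threshold in Proposition 4 depends on the channel matrices. The capacity with a finite relay-to-source link and a much stronger relay is not settled here.
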